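# Regret Minimisation in Multi-Armed Bandits Using a Bounded Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the finite-time regret of a stochastic Multi-Armed Bandit (MAB) played by a machine with a clock and $m$ memory states. Cover (1968) showed that such a machine can learn the better of two arms in the limit, but gave no rate. Modern space-efficient algorithms have rates, but use $O(\log T)$ bits, which is an unspecified polynomial number of states.

For $K$ arms and $T$ pulls, we prove that the minimax regret is
$$\widetilde\Theta\Big(\sqrt{KT}+(K/m)^{1/3}\,T^{2/3}\Big)$$
whenever $m\ge K\,\mathrm{polylog}\,T$ and $m\ge T^{\Omega(1)}$, and that it is linear for $m\le K/2$. Near-optimal regret therefore takes $\widetilde\Theta(K+\sqrt{T/K})$ states: the costs of naming an arm and of measuring one add, rather than multiply. Our algorithm applies the arm-forwarding idea of Roy Chaudhuri and Kalyanakrishnan (2019) recursively, keeping one low-order digit of one mean at each level. It also gives the minimax regret of Lipschitz bandits for every $m$, up to logarithmic factors.

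## 1 Introduction

This paper asks how much regret a bandit algorithm must incur when its memory can take only $m$ values. Finite-memory bandits go back to Robbins (1956) and Cover (1968). The modern literature counts stored arms or machine words instead. However, one word can already take $T$ values, and we shall see that the entire trade-off between memory and minimax regret takes place within one word. We first set up the problem and then list our results.

**Background and Problem Setup.** A finite bandit instance has arms $[K]=\{1,\dots,K\}$. Each pull of arm $a$ gives an independent reward from an unknown distribution on $[0,1]$ with mean $\mu_a$. For a set $I$ of arms, let $\mu(I)=\max_{a\in I}\mu_a$, and let $\mu^*=\mu([K])$. We assume $2\le K\le T$ and $T\ge4$. Logarithms are to base 2, and a tilde hides powers of $\log T$.

**Cumulative Regret Minimisation.** An algorithm that pulls $a_1,\dots,a_T$ incurs regret
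$$R_T^*=T\mu^*-\sum_{t=1}^T\mathbb E[\mu_{a_t}].$$

**Finite-State Model.** An *$m$-state algorithm* starts in a fixed state $s_0\in[m]$. At time $t$ it pulls $a_t$, receives $r_t$, and moves to $s_t\in[m]$, where
$$a_t=f_t(s_{t-1},U),\qquad s_t=g_t(s_{t-1},r_t,U).$$
Here $U$ is a random seed, and the maps may depend on $K$, $T$ and $m$. Their dependence on $t$ is the *clock*. This is Cover's time-varying model, in the form used by Huang et al. (2026). Our lower bounds allow an arbitrary seed, while our algorithm needs only fresh coin tosses.

**Problem Definition.** Let $\mathcal R(K,T,m)$ be the infimum, over $m$-state algorithms, of the worst-case value of $R_T^*$ over $K$-armed instances. The problem is to determine $\mathcal R(K,T,m)$ in all three parameters.

**Contributions.**

1. In Section 4.1 we give an algorithm, RELAY. For an absolute constant $c$ and every $m\ge K\log^cT$, its regret is at most
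$$(\log T)^{c(1+\log T/\log m)}\Big(\sqrt{KT}+(K/m)^{1/3}T^{2/3}\Big).$$
The leading factor is polylogarithmic when $m\ge T^{\Omega(1)}$. It is $T^{o(1)}$ when $m$ grows faster than every power of $\log T$.

2. In Section 4.2 we show that the bound is optimal apart from that factor. Consequently, regret $\widetilde O(\sqrt{KT})$ takes $\max\{\log K,\frac12\log(T/K)\}\pm O(\log\log T)$ bits.

3. In Section 5 we show that Lipschitz bandits on $[0,1]^D$ have $m$-state minimax regret $\widetilde\Theta(T^{(D+1)/(D+2)}+Tm^{-1/D})$ for every $m$.

## 2 Related Work

Robbins (1956), Isbell (1959), and Smith and Pyke (1965) studied two-armed rules that remember only the last few tosses. Cover (1968) gave a time-varying finite-state rule whose average reward converges to the optimum. Cover and Hellman (1970) treated time-invariant machines for two known distributions assigned to the arms in an unknown order. All these results concern long-run averages. Berg et al. (2023) survey the surrounding theory.

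Finite-time guarantees came with Liau et al. (2018), who use $O(1)$ words. Roy Chaudhuri and Kalyanakrishnan (2019) proposed UCB-M, which stores statistics of $M$ arms. They observe that Cover's guarantee is only asymptotic, and work in the word RAM model instead. Huang et al. (2026) attain $\widetilde O(\sqrt{KT})$ regret with $O(\log T)$ bits, and prove lower bounds when the number of batches is also limited. For Lipschitz bandits, Zhu and Huang (2025) show that optimal regret takes $\Theta(\log T)$ bits, and Lyu and Huang (2026) trade memory against batches. To our knowledge, no earlier paper gives the minimax regret as a function of the number of states.

The closest work on counting states concerns the *coin problem* of deciding which way a coin is biased (Brody and Verbin, 2010). Braverman et al. (2021) show that, with $n$ tosses and bias $n^{-\beta}$, logarithmically many states suffice for $\beta<1/3$ and polynomially many are needed for $\beta>1/3$. This already points to a $T^{2/3}$ rate for two arms. Our main difficulty is absent from that problem: we must compare $K$ means, at an unknown level, while pulling good arms throughout.

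Besides arm forwarding, we borrow three tools.

- Using the clock in place of a recursion stack follows the stack-free recursion of Braverman et al. Related schedules appear in Wu et al. (2026) and in arXiv:2612.32352, which also uses residues.
- Recovering a number from its residue and a nearby reference is standard in quantisation with side information (see Mayekar et al., 2021).
- Our lower bound rests on the mass-movement inequality of Paterson et al. (2009).

## 3 Key Intuitions

UCB-M sweeps through the arms in sub-phases. Each sub-phase works on a subset of arms, forwards one arm, and discards all statistics. The analysis has three ingredients. Every sweep meets the optimal arm. The loss of the forwarded arm grows at most linearly in the number of hand-overs. Finally, regret splits into the loss of the current subset and the regret within that subset.

This suits a finite-state machine, since the clock can keep track of the sweep. A direct implementation is still wasteful. Comparing two arms to accuracy $\epsilon$ calls for a counter with about $1/\epsilon$ values. Holding the forwarded arm at the same time takes $K/\epsilon$ states. We aim for $K+1/\epsilon$, so we must forget the forwarded arm whenever we measure.

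**Keeping One Digit.** Suppose every arm that we measure is within a polylogarithmic multiple of $\epsilon$ of the best. Then means can be compared from their residues modulo a slightly larger multiple of $\epsilon$. Only one such residue, that of the running maximum, has to be kept.

**Recomputing the Forwarded Arm.** We arrange the sweep along a binary tree. Before entering a subtree, we call the same algorithm at a coarser accuracy and ask it to prefer that subtree. If the arm it forwards lies in the subtree, we enter. Otherwise we skip the subtree and pull that arm in the meantime. Losses add only along a root-to-leaf path, and coarser calls are cheap enough to repeat at every node.

**Time-Sharing.** A *routine* has a fixed length and a fixed initial state, and produces its output in its last update. Suppose a value $y$ from a set $\mathcal Y$ must survive a call to a routine. We reserve $|\mathcal Y|$ consecutive windows, labelled by the elements of $\mathcal Y$. The machine runs the routine in the window labelled $y$ and waits during the others. While the routine runs, the clock reveals $y$, so $y$ is not stored. Thus the waiting states are *added* to the routine's states. We say that such a call is *time-shared over $y$*.

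Our basic measurement is the following. It is proved in Appendix A.

**Theorem 3.1 (Reading one digit).** *Let $G,k\ge2$ be powers of two. Let $d\ge1$, $Q\ge8$ and $\lambda\ge2$ be integers with $G\le k^d$. There is a routine* Read$(j,G)$ *that pulls only arm $j$, uses at most $2dQ^2\lambda k$ states, and has length*
$$n\le(Q\lambda)^{2d}\,(G^2+G^3/k).$$
*With probability at least $1-2ne^{-\lambda}$, it outputs $Y\bmod Q$ for an integer $Y$ with $|Y-G\mu_j|<2$.*

When this event holds we call the run *accurate*, and call $Y$ its *reading*. For residues $z$ and $y$, let $z\ominus y$ be the integer in $[-Q/2,Q/2)$ congruent to $z-y$ modulo $Q$.

## 4 Algorithm for Finite Bandit Instances

We describe RELAY and bound its regret, and then prove the lower bound.

### 4.1 Algorithm and Regret Analysis

Let $h$ be the least power of two with $h\ge\log T$, and set
$$\lambda=2h,\qquad B=256h^2,\qquad Q=20hB,\qquad \Lambda=4h^2Q^2(Q+1).$$
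Let $k$ be the largest power of two not exceeding $m/(2\Lambda)$, and set
$$d=\Big\lceil\frac{\log T}{\log k}\Big\rceil,\qquad \Gamma=(Q\lambda)^{2d},\qquad \epsilon_\ell=B^{-\ell},\qquad \tau_\ell=\Gamma\big(B^{2\ell}+B^{3\ell}/k\big).$$
Note that $\tau_\ell\ge B^2\tau_{\ell-1}$. Let $L$ be the largest $\ell\ge1$ with $4K\tau_\ell\le T$, or $0$ if there is none. Then $B^L\le T\le k^d$. Hence for $1\le\ell\le L$, Theorem 3.1 provides Read$(j,B^\ell)$ with length at most $\tau_\ell$.

Fix a binary tree of depth at most $h$ whose leaves are the arms and whose internal nodes have two children each. We identify a node with its set of arms. The routine Select$_\ell(I,J)$ takes an internal node $I$ and a preferred child $J$. Each call has its own forwarded arm $\hat a$ and its own register $y\in\mathbb Z_Q\cup\{\bot\}$.

**Algorithm 1: RELAY**

```
Run Select_L([K], first child of [K]).
Pull the returned arm until the horizon ends.

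Select_0(I, J):
    return the lowest-numbered arm of J, without pulling

Select_ℓ(I, J), for ℓ ≥ 1:
    y ← ⊥
    for sweep = 1, 2:
        Visit(I), taking J before its sibling
    return â                  // reached only after an inaccurate Read

Visit(V):
    if V is a leaf {j}:
        z ← Read(j, B^ℓ)
        if sweep = 1 and (y = ⊥ or z ⊖ y > 0):  y ← z
        if sweep = 2 and y ≠ ⊥ and z ⊖ y ≥ −5:
            accept j: pull it for the remaining time
            of Select_ℓ, which then returns j
    else, for each child V' of V in turn:
        â ← Select_{ℓ−1}(V, V')          // time-shared over y
        if â ∈ V':  Visit(V')
        else:       pull â for the time reserved for Visit(V')
```

The timetable does not depend on the rewards. For a leaf we reserve the length of Read. For an internal node $V$ we reserve, for each child $V'$, first $Q+1$ windows for Select$_{\ell-1}(V,V')$ and then the time for Visit$(V')$.

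In the windows that it does not use, the machine pulls the current $\hat a$. The window labelled $\bot$ comes first, so the machine never waits before $\hat a$ is defined.

**Theorem 4.1.** *There is an absolute constant $c$ such that, for $m\ge K\log^cT$, RELAY is an $m$-state algorithm and*
$$R_T^*\le(\log T)^{c(1+\log T/\log m)}\Big(\sqrt{KT}+(K/m)^{1/3}T^{2/3}\Big).$$

We use four lemmas, each for $0\le\ell\le L$. Their proofs are in Appendix B. The first two hold for all reward sequences.

**Lemma 4.2 (States).** *RELAY uses at most $\Lambda(K+k)$ states.*

**Lemma 4.3 (Length).** Select$_\ell(I,J)$ *has length at most $4\tau_\ell|I|$.*

The next lemma controls the loss of the forwarded arm.

**Lemma 4.4.** *Suppose every* Read *executed during* Select$_\ell(I,J)$, *including its sub-calls, is accurate. Then:*

1. *The returned arm $a$ lies in $I$, and $\mu_a\ge\mu(I)-9\epsilon_\ell$.*
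2. *If $\mu(J)\ge\mu(I)-\epsilon_\ell$, then $a\in J$.*
3. *For $\ell\ge1$, every visited node $V$ and every value of $\hat a$ satisfy $\mu(V),\ \mu_{\hat a}\ge\mu(I)-9h\epsilon_{\ell-1}$.*

**Bifurcation of the Regret.** The *local regret* of a call on $I$ is the sum of $\mu(I)-\mu_{a_t}$ over its duration. As in the analysis of UCB-M, we split the cost of a pull made inside a sub-call on $V$ as
$$\mu(I)-\mu_{a_t}=\big(\mu(I)-\mu(V)\big)+\big(\mu(V)-\mu_{a_t}\big).\tag{1}$$
Lemma 4.4 bounds the first term, and the second belongs to the local regret of the sub-call.

**Lemma 4.5.** *Under the assumption of Lemma 4.4, the local regret of* Select$_\ell(I,J)$ *is at most $72hB\,\epsilon_\ell\tau_\ell|I|$.*

**Proof of Theorem 4.1.** Since $\Lambda=O(\log^{11}T)$ and $\log T\ge2$, we may take $c$ large enough that $\log^cT\ge16\Lambda^2$. Then $\Lambda(K+k)\le m$, so Lemma 4.2 gives the bound on states. Moreover,
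$$k\ge m/(4\Lambda)\ge\sqrt m,\qquad d\le1+2\log T/\log m.\tag{2}$$

By Lemma 4.3, the top-level call ends by time $T$. The intervals reserved for Read are disjoint and have total length at most $T$. By Theorem 3.1, some executed Read is inaccurate with probability at most $2Te^{-\lambda}\le2/T$. This event contributes at most $2$ to $R_T^*$.

Otherwise Lemmas 4.4 and 4.5 apply. The top-level call costs at most $18hB\epsilon_LT$, because either $4K\tau_L\le T$ or the call is empty. The remaining pulls cost at most $9\epsilon_LT$. Writing $G=B^{L+1}$, we obtain
$$R_T^*\le19hB^2\,T/G+2.$$
By the choice of $L$, we have $T<4K\tau_{L+1}\le8K\Gamma\max\{G^2,G^3/k\}$. Hence
$$R_T^*\le19hB^2\Big(\sqrt{8\Gamma KT}+(8\Gamma K/k)^{1/3}T^{2/3}\Big)+2.$$
The theorem follows from (2) and $\Gamma=(\log T)^{O(d)}$. ∎

### 4.2 Lower Bound

**Theorem 4.6.** *For every $m\ge1$,*
$$\mathcal R(K,T,m)\ge\max\Big\{c_0\sqrt{KT},\ \ \tfrac1{32}(K/m)^{1/3}T^{2/3},\ \ (1-m/K)\,T\Big\},$$
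*where $c_0>0$ is an absolute constant. This holds already for Bernoulli arms.*

A machine has $mT$ pairs of a time and a state to divide among the arms. The next lemma, proved in Appendix C, shows that it responds only weakly to an arm that receives few of them.

**Lemma 4.7.** *Fix the seed. Also fix, for each time, the reward received if an arm other than $i$ is pulled. Suppose that at most $N$ pairs $(t,s)$ have $f_t(s,U)=i$, and that arm $i$ is Bernoulli$(p)$. Then for every $t$ and every $p\in[1/4,3/4]$,*
$$\Big|\frac{d}{dp}\Pr\{a_t=i\}\Big|\le2N^{1/3}.$$

**Proof of Theorem 4.6.** The first term is the lower bound for unrestricted algorithms on Bernoulli instances with $T\ge K$ (Auer et al., 2002).

For the second, let $N_i(U)$ count the pairs $(t,s)$ with $f_t(s,U)=i$. These counts sum to $mT$, so some arm $i$ has $\mathbb E N_i(U)\le mT/K$. Let arm $i$ be Bernoulli$(p)$ and all others Bernoulli$(1/2)$. Write $F_t(p)=\Pr\{a_t=i\}$, and set $\Delta=\frac18(K/(mT))^{1/3}\le\frac18$. Integrating Lemma 4.7 over $p$, and averaging with Jensen's inequality, gives
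$$F_t(\tfrac12+\Delta)-F_t(\tfrac12-\Delta)\le4\Delta(mT/K)^{1/3}=\tfrac12.$$
The regrets on the two instances $p=\frac12\pm\Delta$ sum to
$$\Delta\sum_{t=1}^T\Big(1-F_t(\tfrac12+\Delta)+F_t(\tfrac12-\Delta)\Big)\ge\Delta T/2.$$
One of them is therefore at least $\Delta T/4$.

For the third term, let a uniformly random arm always pay $1$ and the others always pay $0$. Given $t$ and $U$, the map $f_t(\cdot,U)$ takes at most $m$ values. So the paying arm is pulled with probability at most $m/K$. ∎

**Corollary 4.8.** *Regret $2\sqrt{KT}\log^{4c}T$ is attainable with $\lceil(K+\sqrt{T/K})\log^cT\rceil$ states. Conversely, if $\mathcal R(K,T,m)\le A\sqrt{KT}\le T/2$, then*
$$m\ge\max\big\{K/2,\ (32A)^{-3}\sqrt{T/K}\big\}.$$

*Proof.* We have $K+\sqrt{T/K}\ge T^{1/3}$, so the leading factor in Theorem 4.1 is at most $\log^{4c}T$. Also, $m\ge\sqrt{T/K}$ gives $(K/m)^{1/3}T^{2/3}\le\sqrt{KT}$. The converse rearranges the last two terms of Theorem 4.6. ∎

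## 5 Algorithm for Infinite Bandit Instances

Now let the arms be the points of $[0,1]^D$, with rewards in $[0,1]$ and a mean function that is 1-Lipschitz in the maximum norm. Let $\mathcal R_D(T,m)$ be the minimax regret of $m$-state algorithms. Running RELAY on a grid turns out to be optimal for every memory size.

**Theorem 5.1.** *For each fixed $D\ge1$, uniformly over $m\ge1$,*
$$\mathcal R_D(T,m)=\widetilde\Theta\big(T^{(D+1)/(D+2)}+Tm^{-1/D}\big).$$

*Proof.* We begin with the upper bound. If $m<2^D\log^{6c}T$ or $T<2^{D+2}$, the trivial bound $T$ suffices. Otherwise let
$$n=\Big\lfloor\min\big\{(m/\log^cT)^{1/D},\ T^{1/(D+2)}\big\}\Big\rfloor\ge2.$$
Divide $[0,1]^D$ into $K=n^D$ equal cubes, and run RELAY on their centres. Discretisation costs at most $T/n$, which is within the claimed bound. Since $K\le m$, the regret against the best centre is at most $P(\sqrt{KT}+T^{2/3})$, where $P$ is the leading factor in Theorem 4.1.

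- If $m\ge T^{1/6}$, then $P\le\log^{7c}T$. Both $\sqrt{KT}$ and $T^{2/3}$ are at most $T^{(D+1)/(D+2)}$.
- If $m<T^{1/6}$, then $\sqrt{KT}\le T^{2/3}$. Also $m\ge\log^{6c}T$ gives $P\le T^{1/6}\log^cT$. The product is at most $2T^{5/6}\log^cT\le2Tm^{-1/D}\log^cT$.

For the lower bound, even unrestricted algorithms incur $\Omega(T^{(D+1)/(D+2)})$ regret (Kleinberg, 2005; Bubeck et al., 2011). For the other term, take $n=\lceil(2m)^{1/D}\rceil$, and choose one of the $n^D$ cube centres $x^*$ uniformly at random. Let the mean at $x$ be $\max\{0,\frac1{2n}-\|x-x^*\|_\infty\}$. These functions are positive on disjoint sets. Given $t$ and $U$, only $m$ points can be pulled, so the pulled point has mean zero with probability at least $1/2$. The average regret is at least $T/(4n)$. ∎

Thus near-optimal regret takes $\frac D{D+2}\log T\pm O(\log\log T)$ bits, essentially the number needed to name a near-optimal point. In the model with a clock, this identifies the constant in the $\Theta(\log T)$ bound of Zhu and Huang (2025).

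## 6 Conclusion

We have determined the minimax regret of $K$-armed bandits in Cover's finite-state model, up to logarithmic factors, for polynomial memory sizes outside the window $K/2<m<K\log^cT$. For Lipschitz bandits the characterisation covers every memory size. Both upper bounds come from recomputing the forwarded arm, so that it never shares the memory with a counter.

For finite instances, our bounds do not match inside that window. When $m=T^{o(1)}$, they differ by more than a polylogarithmic factor. Our constants are also far too large for practical use. Finally, RELAY depends heavily on the clock, and we leave the corresponding trade-off for time-invariant machines to future work.

## Appendix A. Proofs from Section 3

**Proof of Theorem 3.1.** Write $G=k_1\cdots k_q$, where $q\le d$, $k_1=\min\{G,k\}$, and each $k_i$ is an integer with $2\le k_i\le k$. Put $b_i=\lambda k_i$ and $n_i=\lambda k_i^2$. Let $\mathrm{rd}(x)$ be the unbiased random rounding of $x$ to $\lfloor x\rfloor$ or $\lceil x\rceil$.

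*Step 1: an ideal estimator.* Let $Y_0=\mathrm{rd}(r)$, where $r$ is a reward of arm $j$. Given independent copies $Y_{i-1}^{(1)},\dots,Y_{i-1}^{(n_i)}$, define
$$Z_i=\frac1{b_i}\sum_{t=1}^{n_i}Y_{i-1}^{(t)},\qquad Y_i=\mathrm{rd}(Z_i).$$
Then $\mathbb EY_i=\mathbb EZ_i=k_1\cdots k_i\,\mu_j$.

We claim that $Y_i-\mathbb EY_i$ is sub-Gaussian with variance proxy $1/2$. For $i=0$ this follows from Hoeffding's lemma. If it holds for $i-1$, then $Z_i-\mathbb EZ_i$ has proxy $n_i/(2b_i^2)=1/(2\lambda)\le1/4$. By Hoeffding's lemma conditional on $Z_i$, rounding adds at most $1/4$. This proves the claim, and also shows that
$$\Pr\{|Z_i-\mathbb EZ_i|\ge1\}\le2e^{-\lambda}.$$

The evaluation of $Y_q$ forms a tree with $n_1\cdots n_q$ leaves and fewer internal nodes. So, except with probability $2n_1\cdots n_qe^{-\lambda}$, every copy of every $Y_i$ is at distance less than $2$ from its mean. Call this event $\mathcal E$.

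*Step 2: computing residues.* We construct a stage-$i$ routine that outputs $Y_i\bmod Q$ on $\mathcal E$. It suffices to compute
$$C=\Big(\sum_tY_{i-1}^{(t)}\Big)\bmod Qb_i.$$
Indeed, $C/b_i$ differs from $Z_i$ by a multiple of $Q$. Using the same rounding coin, $\mathrm{rd}(C/b_i)\equiv Y_i\pmod Q$.

Stage 1 adds $n_1$ rounded rewards modulo $Qb_1$. Stage $i\ge2$ calls stage $i-1$ a total of $n_i$ times, obtaining residues $z_1,\dots,z_{n_i}$. It stores the anchor $\alpha=z_1\in\{0,\dots,Q-1\}$, and adds $\alpha+(z_t\ominus\alpha)$ to $C$ after call $t$.

On $\mathcal E$, the integers $Y_{i-1}^{(t)}$ differ from one another by at most $3<Q/2$. Hence
$$\alpha+(z_t\ominus\alpha)=Y_{i-1}^{(t)}-\big(Y_{i-1}^{(1)}-\alpha\big).$$
The last bracket is a multiple of $Q$ and does not depend on $t$. The total error is therefore a multiple of $n_iQ=k_i\cdot Qb_i$, so $C$ is correct.

*Step 3: states and length.* Each call made by stage $i$ is time-shared over the pair $(\alpha,C)$, which is initially $(0,0)$ and takes $Q^2b_i$ values. While waiting, the machine pulls $j$ and ignores the reward. It stores the pair and one bit saying whether the current call has been executed.

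Each call is executed exactly once, and whether a reward is used is decided before it is seen. So the rewards used are independent, as Step 1 requires, and their number $n_1\cdots n_q$ is at most the length.

Stage 1 has $Qb_1$ states, and stage $i$ adds $2Q^2b_i$. The total is at most $2dQ^2\lambda k$. Stage 1 has length $\lambda k_1^2$, and stage $i$ multiplies the length by $n_iQ^2b_i=Q^2\lambda^2k_i^3$. The final length is at most $(Q\lambda)^{2d}G^3/k_1$, and $G^3/k_1\le G^2+G^3/k$. ∎

## Appendix B. Proofs from Section 4.1

**Proof of Lemma 4.2.** States may be relabelled at each time, so we count the possibilities at a fixed time. Let $w_\ell$ bound this number for a level-$\ell$ call, with $w_0=0$. The clock determines the sweep and the position in the timetable. The machine is in one of three situations.

- *It is waiting at level $\ell$.* It stores $\hat a$, $y$ and a tag. The tag says that the current sub-call is still to be executed, or has been executed, or that $\hat a$ has been accepted, or that a node at depth $r\in[h]$ is being skipped. In the last case, the clock and $r$ identify the node. There are at most $K(Q+1)(h+3)$ such states.
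- *It is executing* Read *at level $\ell$.* The clock identifies the leaf $\{j\}$, and $\hat a=j$ because the leaf was entered. It stores $y$ and the state of Read, giving at most $2(Q+1)dQ^2\lambda k$ states.
- *It is executing a sub-call.* The clock identifies the arguments and $y$. The old $\hat a$ is about to be overwritten and is not stored. There are at most $w_{\ell-1}$ states.

In the last two situations every ancestor of the current node has been entered, so no stack is needed. The timetable allows only one of these two situations at any given time. By induction,
$$w_L\le LK(Q+1)(h+3)+2(Q+1)dQ^2\lambda k.$$
Since $L,d\le h$ and $\lambda=2h$, this is at most $\Lambda(K+k)$. After the top-level call, $K$ states suffice. ∎

**Proof of Lemma 4.3.** We use induction on $\ell$, with length $0$ at level $0$. Each arm lies in at most $h$ internal nodes, so
$$\sum_{V\subseteq I\text{ internal}}|V|\le h|I|.\tag{3}$$
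One sweep reserves one Read per leaf and $2(Q+1)$ windows per internal node. Its length is therefore at most
$$|I|\tau_\ell+8h(Q+1)\tau_{\ell-1}|I|.$$
We have $8h(Q+1)\le168h^2B\le B^2$ and $B^2\tau_{\ell-1}\le\tau_\ell$. So each of the two sweeps has length at most $2\tau_\ell|I|$. ∎

**Proof of Lemma 4.4.** Level $0$ is immediate, because $\epsilon_0=1$. Let $\ell\ge1$, assume the lemma for $\ell-1$, and put $G=B^\ell$.

*Step 1: losses add along a path.* A sub-call at $V$ returns $\hat a$ with $\mu_{\hat a}\ge\mu(V)-9\epsilon_{\ell-1}$. The child $V'$ is entered only if it contains $\hat a$. Hence a visited node $r$ levels below $I$ has $\mu(V)\ge\mu(I)-9r\epsilon_{\ell-1}$. Internal nodes have $r\le h-1$, so part 3 follows.

*Step 2: near-optimal arms are reached.* Suppose $j\in I$ and $\mu_j\ge\mu(I)-\epsilon_\ell$. If $V\subseteq I$ has a child $V'$ containing $j$, then $\mu(V')\ge\mu(V)-\epsilon_{\ell-1}$. By part 2 at level $\ell-1$, the sub-call for $(V,V')$ returns an arm of $V'$. So each sweep reaches $j$, unless it has already accepted an arm.

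*Step 3: comparisons are exact.* By part 3, any two level-$\ell$ readings of this call differ by less than
$$9h\epsilon_{\ell-1}G+4=9hB+4\le Q/2.$$
Thus $\ominus$ recovers the true difference of two readings. After the first sweep, $y$ is the residue of that sweep's largest reading $Y^*$. By Step 2 a best arm of $I$ was read, so
$$|Y^*-G\mu(I)|<2.$$

*Step 4: the second sweep.* If an arm $j$ with reading $Y$ is accepted, then
$$G\mu_j>Y-2\ge Y^*-7>G\mu(I)-9.$$
Conversely, if an arm with $\mu_j\ge\mu(I)-\epsilon_\ell$ is read, then $Y>G\mu(I)-3>Y^*-5$, and it is accepted. By Step 2, some arm is therefore accepted, which proves part 1. If $J$ contains such an arm, acceptance occurs within $J$, because $J$ is swept first. This proves part 2. ∎

**Proof of Lemma 4.5.** Level $0$ makes no pulls. Let $\ell\ge1$. Every pull outside an executed sub-call is a pull of $\hat a$. By part 3 of Lemma 4.4, it costs at most $9h\epsilon_{\ell-1}=9hB\epsilon_\ell$. The first term of (1) obeys the same bound. By Lemma 4.3, these costs total at most $36hB\epsilon_\ell\tau_\ell|I|$.

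It remains to add the local regrets of the sub-calls. At most four are executed at each internal node. By induction and (3), they contribute at most
$$4h|I|\cdot72hB\,\epsilon_{\ell-1}\tau_{\ell-1}\le\frac{4h}B\cdot72hB\,\epsilon_\ell\tau_\ell|I|\le36hB\,\epsilon_\ell\tau_\ell|I|.$$
Here we used $\epsilon_{\ell-1}\tau_{\ell-1}\le\epsilon_\ell\tau_\ell/B$ and $B\ge8h$. ∎

## Appendix C. Proofs from Section 4.2

For a convex function $v$ and an interval $J$ of length one, let $C_Jv$ be $v$ with its graph over $J$ replaced by the chord. The next lemma is the argument of Paterson et al. (2009, Lemma 5.10), written with the potential functions of Chacon and Walsh (1976).

**Lemma C.1.** *Let $v_0(x)=|x|$ and $v_n=C_{J_n}v_{n-1}$, where each $J_n$ has length one. Then $v_N(0)\le(N/3)^{1/3}$.*

*Proof.* Each $v_n$ is convex, piecewise linear, at least $|x|$, and equal to $|x|$ outside a bounded set. In particular, $|v_n'|\le1$. Put
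$$\delta_n=v_n-v_{n-1},\qquad A_n=\int\delta_n,\qquad\Phi_n=\int\big(1-(v_n')^2\big),\qquad H=v_N(0).$$
On $J_n$ the slope $v_n'$ is constant and $\int\delta_n'=0$. Therefore $\Phi_n-\Phi_{n-1}=\int(\delta_n')^2$. If $x_n$ is the midpoint of $J_n$, then $A_n=-\int_{J_n}(x-x_n)\delta_n'$. By Cauchy–Schwarz, $12A_n^2\le\Phi_n-\Phi_{n-1}$.

Next, $\Phi_0=0$ and
$$\Phi_N\le2\int_0^\infty(1-v_N')+2\int_{-\infty}^0(1+v_N')=4H.$$
Convexity gives $v_N(x)+v_N(-x)\ge2H$, so
$$\sum_nA_n\ge\int_{-H}^H\big(v_N(x)-|x|\big)\,dx\ge H^2.$$
Combining these bounds, $H^4\le N\sum_nA_n^2\le NH/3$. ∎

**Proof of Lemma 4.7.** Let $X_1,X_2,\dots$ be independent Bernoulli$(p)$ variables, where $X_t$ is the reward at time $t$ if $a_t=i$. Define
$$S_t=\sum_{n\le t}(X_n-p),\qquad W_t=\mathbb E[S_t\mid s_t].$$
The event $\{a_t=i\}$ is determined by $s_{t-1}$, which is a function of $X_1,\dots,X_{t-1}$. Differentiating the product measure and using $\mathbb EW_{t-1}=0$, we obtain
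$$\Big|\frac d{dp}\Pr\{a_t=i\}\Big|=\frac{\big|\mathbb E[\mathbf 1\{a_t=i\}W_{t-1}]\big|}{p(1-p)}\le\frac{\mathbb E|W_{t-1}|}{2p(1-p)}.\tag{4}$$

The state $s_t$ is a function of the pair $(s_{t-1},\mathbf 1\{a_t=i\}X_t)$. The conditional expectation of $S_t$ given this pair is
$$\widetilde W_t=W_{t-1}+\mathbf 1\{a_t=i\}(X_t-p).$$
Hence $W_t=\mathbb E[\widetilde W_t\mid s_t]$. Let $u_t(x)=\mathbb E|W_t-x|$. Then $u_0(x)=|x|$, and Jensen's inequality gives $u_t(x)\le\mathbb E|\widetilde W_t-x|$.

The law of $\widetilde W_t$ arises from that of $W_{t-1}$ by one move for each state that pulls $i$ at time $t$. If that state's mass lies at $w$, the move splits it between $w-p$ and $w+1-p$, preserving its mean. The function $x\mapsto\mathbb E|\cdot-x|$ stays convex, and changes only in the interior of $J=[w-p,w+1-p]$. The new function is therefore at most $C_J$ applied to the old one.

The operators $C_J$ preserve pointwise order, and there are at most $N$ moves in all. By induction, $u_t$ is bounded above by a function $v_n$ as in Lemma C.1, with $n\le N$. So $\mathbb E|W_t|=u_t(0)\le(N/3)^{1/3}$. Finally, $p(1-p)\ge3/16$, so (4) is at most $\frac83(N/3)^{1/3}\le2N^{1/3}$. ∎
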